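# A Component View of the Second-Best MAP Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Fromer and Globerson showed that one linear inequality removes a given assignment from the marginal polytope of a tree without creating fractional vertices. We give a short proof of this theorem that needs no induction, LP duality or polyhedral theory. Their inequality counts the connected pieces on which an assignment differs from the excluded one, and splitting assignments into these pieces produces the required distribution in closed form. The same argument gives the exact minimum probability of the excluded assignment, and it covers forests and junction trees.

---

The most probable (MAP) assignment of a graphical model can be found by a linear program (LP) over the marginal polytope [9]. To find the second-best assignment in the same way, one needs the convex hull of all the vertices of this polytope but one. Fromer and Globerson [5] proved that on a tree this hull is obtained by adding a single inequality. Their theorem underlies LP methods for the $M$-best problem [2, 5], and it has also been used to bound conditional probabilities [10].

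One direction of the theorem says that the inequality is valid. This follows from the classical bound of Hunter [6] and Worsley [11] on the probability of a union. The work lies in the converse: given marginals that satisfy the inequality, one must produce a distribution that has these marginals and avoids the excluded assignment. In [5] this is done by induction, one leaf at a time. The inductive step has three cases, two of which define the distribution by five-row tables whose marginals must then be verified.

That induction is the only published proof of the full theorem that we know of. A proof by duality is announced in a footnote of [5] but not given there, and [2, 10] quote the result. For binary variables, tight bounds of this kind have also been expressed as compact LPs, using duality and dynamic programming [8].

Here we replace the induction by two identities about a single assignment, followed by an average. The ideas behind the identities are old. Counting components of induced subgraphs is a standard route to Bonferroni-type bounds (see, e.g., [4]). Switching one component of a disagreement set at a time underlies Padberg's adjacency criterion for the Boolean quadric polytope [7] and its recent study for hypergraphs [3]. Our contribution is to combine the two, and to let the excluded assignment carry *negative* weight in an intermediate step.

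We first state the theorem, then illustrate the construction and state its extensions. Appendix A contains the whole proof, which relies on none of the works cited.

# 1 The second-best problem and its polytope

Let $G=(V,E)$ be a graph whose nodes carry variables $x_i$ with finite domains. For an assignment $\boldsymbol x$, let $\boldsymbol v(\boldsymbol x)$ be the vector of all indicators $[x_i=a]$ for $i\in V$ and $[x_i=a,\,x_j=b]$ for $ij\in E$. The corresponding coordinates of a general vector $\boldsymbol\mu$ are written $\mu_i(a)$ and $\mu_{ij}(a,b)$.

We say that a real function $w$ on assignments *represents* $\boldsymbol\mu$ if

$$\sum_{\boldsymbol x} w(\boldsymbol x)=1 \qquad\text{and}\qquad \sum_{\boldsymbol x} w(\boldsymbol x)\,\boldsymbol v(\boldsymbol x)=\boldsymbol\mu . \tag{1}$$

When $w\ge 0$, this says that $w$ is a distribution with marginals $\boldsymbol\mu$. A convex combination of functions representing $\boldsymbol\mu$ again represents $\boldsymbol\mu$.

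**Definition 1.** *The marginal polytope $\mathcal M(G)$ consists of the vectors represented by some distribution. For an assignment $\boldsymbol z$, the assignment-excluding marginal polytope $\hat{\mathcal M}(G,\boldsymbol z)$ consists of those represented by a distribution $p$ with $p(\boldsymbol z)=0$.*

Thus, when $\boldsymbol z$ is the MAP assignment, the second-best problem is an LP over $\hat{\mathcal M}(G,\boldsymbol z)$.

# 2 The tree inequality as a count of components

**Definition 2** ([5]). *With $d_i$ denoting the degree of $i$ in $G$, let*

$$I(\boldsymbol\mu,\boldsymbol z)=\sum_{i\in V}(1-d_i)\,\mu_i(z_i)+\sum_{ij\in E}\mu_{ij}(z_i,z_j). \tag{2}$$

We state the theorem together with the sharper formula obtained in the appendix of [5].

**Theorem 1** (Fromer and Globerson). *For every tree $G$ and every assignment $\boldsymbol z$,*

$$\hat{\mathcal M}(G,\boldsymbol z)=\{\boldsymbol\mu\in\mathcal M(G)\mid I(\boldsymbol\mu,\boldsymbol z)\le 0\}. \tag{3}$$

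*More precisely, for every $\boldsymbol\mu\in\mathcal M(G)$,*

$$\min\{p(\boldsymbol z)\mid p\text{ is a distribution representing }\boldsymbol\mu\}=\max\big(0,\,I(\boldsymbol\mu,\boldsymbol z)\big). \tag{4}$$

The construction in Appendix A can already be seen on the binary chain $1-2-3$ with $\boldsymbol z=000$. The assignment $101$ differs from $\boldsymbol z$ on two separate pieces. No edge touches both, so

$$\boldsymbol v(101)=-\boldsymbol v(000)+\boldsymbol v(100)+\boldsymbol v(001).$$

The coefficient of $\boldsymbol v(000)$ is one minus the number of pieces, and it is also the value of $I$ at $\boldsymbol v(101)$.

Now let $p(000)=\tfrac13$ and $p(101)=\tfrac23$, whose marginals have $I=-\tfrac13$. Substituting for $\boldsymbol v(101)$ gives a second representation of the same marginals, with $q(000)=-\tfrac13$ and $q(100)=q(001)=\tfrac23$. On the segment from $p$ to $q$ the weight of $000$ passes through zero, while no other weight is ever negative. At that point we have the distribution we want, here the uniform one on $\{100,001,101\}$.

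There is also a geometric reading. For binary variables, two vertices of $\mathcal M(G)$ are adjacent exactly when the assignments differ on a connected set [7]. The hyperplane $I=0$ therefore contains all the neighbors of $\boldsymbol v(\boldsymbol z)$. Cutting through the neighbors is the usual way to remove a simple vertex from a polytope [1], although $\boldsymbol v(\boldsymbol z)$ is generally not simple. The proof does not use this picture.

# 3 From trees to forests and junction trees

Two extensions are stated without proof in [5], and both follow from the same argument.

A *junction tree* is a tree $T$ whose nodes are sets $C\subseteq V$, called cliques, such that the cliques containing any given variable form a nonempty subtree. The *separator* of an edge $e=CC'$ is $S_e=C\cap C'$. In this setting $\boldsymbol v(\boldsymbol x)$ lists the indicators of the configurations of all cliques and separators, and Definition 1 is otherwise unchanged. Put¹

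$$I_T(\boldsymbol\mu,\boldsymbol z)=\sum_{C}\mu_C(\boldsymbol z_C)-\sum_{e}\mu_{S_e}(\boldsymbol z_{S_e}). \tag{5}$$

**Theorem 2.** *Eqs. 3 and 4 hold for a forest with $k$ components when $I$ is replaced by $I-(k-1)$. They hold for a junction tree $T$ when $I$ is replaced by $I_T$.*

Appendix B gives the few changes needed.

# 4 Conclusion

The proof isolates the role of the tree. Splitting an assignment into pieces works on every graph. Acyclicity is used only once, to make the number of pieces an affine function of $\boldsymbol v(\boldsymbol x)$. On a graph with cycles, the expected number of pieces is in general not determined by the marginals. It would be interesting to know on which graphs its largest possible value can still be computed from the spanning tree inequalities of [5].

# A Proof of Theorem 1

Given an assignment $\boldsymbol x$, delete from $G$ the nodes of $A=\{i\mid x_i=z_i\}$. Call the remaining connected components the *pieces* of $\boldsymbol x$, and let $c(\boldsymbol x)$ be their number. For a piece $K$, let $\boldsymbol x^K$ equal $\boldsymbol x$ on $K$ and $\boldsymbol z$ elsewhere. Note that $\boldsymbol x^K\neq\boldsymbol z$.

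**Count.** The deletion removes $|A|$ nodes and $\sum_{i\in A}d_i-e(A)$ edges, where $e(A)$ is the number of edges with both ends in $A$. By Eq. 2, it therefore lowers the quantity "nodes minus edges" by exactly $I(\boldsymbol v(\boldsymbol x),\boldsymbol z)$. In a forest this quantity is the number of components, so

$$I(\boldsymbol v(\boldsymbol x),\boldsymbol z)=1-c(\boldsymbol x). \tag{6}$$

**Split.** With $K$ ranging over the pieces of $\boldsymbol x$,

$$\boldsymbol v(\boldsymbol x)-\boldsymbol v(\boldsymbol z)=\sum_K\big(\boldsymbol v(\boldsymbol x^K)-\boldsymbol v(\boldsymbol z)\big). \tag{7}$$

To check this, consider the coordinates of one node or edge. It meets at most one piece. If it meets none, both sides vanish there. If it meets $K$, then on it $\boldsymbol x^K$ agrees with $\boldsymbol x$, and the other terms vanish.

**Average.** By Eqs. 6 and 7, $\boldsymbol v(\boldsymbol x)=I(\boldsymbol v(\boldsymbol x),\boldsymbol z)\,\boldsymbol v(\boldsymbol z)+\sum_K\boldsymbol v(\boldsymbol x^K)$, and the coefficients on the right sum to one. Let $p$ be any distribution representing $\boldsymbol\mu$. Since $I$ is linear, averaging over $p$ gives

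$$\boldsymbol\mu=I(\boldsymbol\mu,\boldsymbol z)\,\boldsymbol v(\boldsymbol z)+\sum_{\boldsymbol x}p(\boldsymbol x)\sum_K\boldsymbol v(\boldsymbol x^K). \tag{8}$$

Collecting terms, we obtain a function $q$ that represents $\boldsymbol\mu$, has $q(\boldsymbol z)=I(\boldsymbol\mu,\boldsymbol z)$, and is nonnegative elsewhere. If $q(\boldsymbol z)\ge0$, then $q$ is a distribution. If $q(\boldsymbol z)<0$, then since $p(\boldsymbol z)\ge0$, some convex combination of $p$ and $q$ vanishes at $\boldsymbol z$, and that combination is a distribution. Either way, the value $\max(0,I(\boldsymbol\mu,\boldsymbol z))$ is attained.

No smaller value is possible. Indeed, $c(\boldsymbol x)\ge1$ for $\boldsymbol x\ne\boldsymbol z$, so Eq. 6 gives $I(\boldsymbol\mu,\boldsymbol z)=\sum_{\boldsymbol x}p(\boldsymbol x)(1-c(\boldsymbol x))\le p(\boldsymbol z)$. This proves Eq. 4, and Eq. 3 is the case where the minimum is zero. $\square$

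# B Proof of Theorem 2

The step "Average" applies unchanged to any affine functional satisfying Eq. 6, provided that the pieces partition $D=\{i\mid x_i\ne z_i\}$ into nonempty sets and satisfy Eq. 7. We check these conditions in each setting.

**Forests.** Use the same pieces, so that Eq. 7 holds as before. The count now starts from $k$ components and gives $I(\boldsymbol v(\boldsymbol x),\boldsymbol z)=k-c(\boldsymbol x)$. This is Eq. 6 for $I-(k-1)$.

**Junction trees.** Delete from $T$ every clique disjoint from $D$ and every edge whose separator is disjoint from $D$. Both ends of a surviving edge survive, so what remains is a forest. Let $c(\boldsymbol x)$ be its number of components. By Eq. 5, the deletion lowers "nodes minus edges" by $I_T(\boldsymbol v(\boldsymbol x),\boldsymbol z)$, which gives Eq. 6 for $I_T$.

Each component defines a nonempty piece, namely the variables of $D$ that occur in its cliques. For $i\in D$, the subtree of cliques containing $i$ survives with all its edges, so $i$ lies in exactly one piece. Hence the pieces partition $D$, and every clique, and therefore every separator, meets at most one piece. Eq. 7 follows by the same coordinate check as before. $\square$

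## Footnotes

¹ This is the left side of Eq. 7 in [5], with $d_S-1$ understood as the number of edges of $T$ whose separator is $S$. An empty separator contributes $\mu_\emptyset=1$.
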